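# Terminal Sparsification of Influence Networks under a Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that an independent-cascade network meets the rest of the world at k nodes, its terminals, and that cascades are followed for T steps. We show that it has a backbone whose size does not depend on the size of the network. The backbone is a reweighted subnetwork with N = O(k⁴T³ log(T+1)/ε²) uncertain arcs and O(TN²) arcs in all. Substituted for the original inside any larger network, it preserves the activation probability of every terminal and outside node within a factor e^{±ε}. This holds however small the probability is, and for every choice of seeds and blocked nodes among the terminals and outside nodes. The network may be directed and cyclic, with arbitrary probabilities.

For fixed T ≥ 5 and small ε ≥ k^{-1/2}, the bound on uncertain arcs is optimal up to a factor O(log k). Without a deadline, a polynomial bound holds after a slight damping of the probabilities and up to a small additive error. We also bound, in terms of the log alone, the size of a reweighted subnetwork that nearly retains the likelihood of partially observed, time-stamped traces.

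**Keywords:** Social Networks, Influence, Vertex Sparsification

## 1. INTRODUCTION

Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen [16] proposed to summarize an influence network by a backbone: a small set of arcs that accounts for the way actions propagate. They showed that choosing the best such set is hard, and found good ones experimentally. Their work leaves open how small a faithful backbone can be.

We study this question when only k nodes, the *terminals*, are accessible. They may be the accounts that an analyst can target, or the members through which a community is linked to others. The remaining nodes are *hidden*. Hidden nodes matter because they relay influence and make the activations of terminals dependent. We show that, for cascades of bounded duration, polynomially many of them can do the work of all the others.

This has three uses.

**Interventions:** One backbone predicts the effect of seeding terminals, removing them, and adding links between them.

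**Partial logs:** Traces seen at a few nodes can be explained by a small part of the network.

**Viral marketing:** A community can be replaced by its backbone before seeds are chosen among the terminals and outside nodes.

Call an arc *uncertain* if its probability is strictly between 0 and 1. These arcs carry the real parameters of the model. Our contributions are the following.

- For deadlines up to T, every network has a backbone with O(k⁴T³ log(T+1)/ε²) uncertain arcs. It has relative error e^{±ε} in every environment attached at the terminals (Section 5.3).
- Already for T = 5, Ω(k⁴/(ε² log k)) uncertain arcs are needed, when k^{-1/2} ≤ ε ≤ ε₀ for an absolute constant ε₀ (Section 4).
- Without a deadline, O(k⁶ log²(k/β)/(δε)²) uncertain arcs suffice. Here the probabilities are first multiplied by a suitable factor in [1−δ, 1], and an additive error β is allowed (Section 5.4).
- For a log whose recorded activation times sum to ℓ, some reweighted subnetwork with at most N uncertain arcs loses at most 2ℓ²/N in log-likelihood, for any N ≥ 2ℓ (Section 6).
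- Under a deadline, backbones with node weights preserve the spread of seeds that are not hidden. Replacing any number of modules by their backbones multiplies the error in activation probabilities by at most 2T (Section 7).

Unlike [16], we allow the retained arcs to change their probabilities. Section 4 shows that this is necessary.

## 2. RELATED WORK

The independent cascade model and its live-arc representation were studied by Kempe et al. [11]. Reductions developed after [16] include coarsening [18], sparsification of uncertain graphs [19], and sampling by effective resistance [17]. For undirected reliability, Chechik et al. [3] construct sparse spanning backbones, and Feng, Fu and Guo [5] reduce the total edge probability to near-linear. The worst-case size of these reductions grows with the number of nodes. Influence sketches [4], including those for a bounded number of steps [21], answer spread queries, but they are not cascade models that can be substituted into another network.

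Size bounds independent of the graph are the subject of vertex sparsification, for cuts [2, 8] and for distances [12]. In random networks one cannot simply replace a hidden structure by any convenient distribution, since hidden nodes can generate only certain laws. Gladkov and Zimin [7] prove such restrictions for bond percolation.

The closest antecedent of our algorithm is that of Li and Schild [14]. They preserve the electrical behavior of a graph at its terminals by a martingale that deletes or contracts unimportant edges. We follow this plan and measure importance by sensitivities, as in the theory of coresets [13]. The step specific to cascades is Lemma 2, which controls the sensitivities of all environments by those of k²T events. Friedgut's junta theorem [6] also reduces the number of random variables when total influence is small, but it gives additive error and exponential size.

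The factor ε⁻² in our lower bound comes from complete bipartite blocks, as in lower bounds for cut sketches [1]. Section 6 is in the spirit of support bounds for mixture likelihoods [15].

## 3. PRELIMINARIES

A *network* G = (V, D, p) is a finite directed multigraph with a probability p_e on each arc e ∈ D. Arcs are *open* independently with these probabilities. In the cascade from a seed set S, the activation time of v is the length of a shortest open path from S to v.

Arcs of probability 1 are *certain*, and arcs of probability 0 are regarded as deleted. A *reweighting* of G changes probabilities without restoring deleted arcs. We fix a set K ⊆ V of k ≥ 2 terminals. The external source Ω of [16] may be one of them. A path of G is *internal* if its interior contains no terminal.

We write x ≈_ε y for e^{−ε}y ≤ x ≤ e^{ε}y. Throughout, 0 < ε ≤ 1.

For a probability vector q and a function f ≥ 0 of the arc states, E_q f is affine in each q_e. The *share* of e in f is

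$$\rho_e(f)=\frac{q_e\,|\partial \mathbb E_qf/\partial q_e|}{\mathbb E_qf},$$

taken to be 0 if E_q f = 0. We identify events with their indicators.

An event is *increasing* if opening arcs cannot destroy it. An open arc is *pivotal* for an event that holds if closing the arc destroys the event. For increasing A, we have ρ_e(A) = P(e is open and pivotal | A). If A is always witnessed by a path of at most j arcs, then all pivotal arcs lie on that path, and so

$$\sum_e\rho_e(A)\le j.\tag{1}$$

We use four standard inequalities.

- **Harris [9].** Increasing events satisfy P(A ∩ B) ≥ P(A)P(B).
- **Reimer [20].** Let A □ B be the event that there are two disjoint sets of arcs whose states force A and B respectively. For all events, P(A □ B) ≤ P(A)P(B).
- **Khintchine [22].** For independent uniform signs v_i, E|Σ x_i v_i| ≥ ‖x‖₂/√2.
- **Ville.** A nonnegative supermartingale started at x ever exceeds cx with probability at most 1/c.

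## 4. SPARSIFICATION

An *environment* 𝒳 = (X, S, B, Z, τ) consists of:

- a network X with V(X) ∩ V = K, whose arcs are independent of those of G;
- seeds S, targets B and blocked nodes Z, all subsets of V(X);
- a deadline τ.

Let F(G, 𝒳) be the probability that G ∪ X contains an open path from S to B that has at most τ arcs and avoids Z. There is no bound on the size of X.

**Problem 1 (Terminal sparsification).** *Given G, K, T and ε, find a reweighting H with few uncertain arcs such that F(H, 𝒳) ≈_ε F(G, 𝒳) for every environment with deadline at most T.*

We call such an H an *(ε, T)-backbone*.

Deleting arcs without reweighting cannot solve the problem. Join s to t by n disjoint paths, each with an arc of probability 1/n followed by a certain arc. Then s activates t with probability at least 1 − 1/e. Keeping j of the paths unchanged leaves probability at most j/n.

**Complexity.** We first show how much information an environment can extract from a network.

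**Lemma 1.** *Let m ≥ 100, let d divide m, and put R = m⁴d and μ = (m²d)⁻³. There are 4^R networks with 5m terminals, on a common set of at most 1.1R arcs, and a family of environments with deadline 5, such that the following holds. All the values of F are at most μ, and any two of the networks differ by at least μ/(2000√d) in one of the environments.*

**Proof.** The terminals are m sources s, m targets t, m entry nodes b, and 2m exit nodes. Let J be an auxiliary graph on the exit nodes, consisting of m/d disjoint copies of K_{d,d}. Put h = m²d and θ = h⁻².

There is a hidden node x_{s,g} for every source s and edge g of J, and a hidden node y_{t,b} for every t and b. The arcs are:

- s → x_{s,g} and y_{t,b} → t, of probability θ;
- certain arcs from x_{s,g} to both ends of g, and from b to y_{t,b};
- the R middle arcs x_{s,g} → y_{t,b}, of probabilities z_{s,g,t,b} ∈ {0, 1/64, …, 63/64}.

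A Hamming ball of radius R/2 contains at most 2^R·64^{R/2} = 16^R vectors z. We can therefore choose greedily 4^R vectors whose pairwise ℓ₁ distances are at least R/128. These give the networks.

An environment has one seed s, one target t, and a set U_b of exit nodes for each b. It adds a certain arc a → b for every exit node a ∉ U_b. Put c_{g,b} = z_{s,g,t,b} if g ⊆ U_b, and c_{g,b} = 1 otherwise.

Every path from s to t has at most five arcs and passes through one pair x_{s,g}, y_{t,b}. Such a connection is open with probability θ²c_{g,b}. There are h pairs (g, b), and two given connections are both open with probability at most θ³. Hence

$$\theta^2\Big(\sum_{g,b}c_{g,b}-1\Big)\le F\le\theta^2\sum_{g,b}c_{g,b}\le\mu.\tag{2}$$

Take two chosen vectors z and z′. For some (s, t), the corresponding entries differ by at least h/128 in ℓ₁. These differences form one d × d matrix Δ for each entry node b and each copy of K_{d,d}. Write ‖Δ‖₁ for the sum of the absolute values of its entries.

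Applying Khintchine's inequality to the rows gives sign vectors u, v with uᵀΔv ≥ ‖Δ‖₁/√(2d). The signs divide Δ into four submatrices, and one of them has sum at least ‖Δ‖₁/(6√d) in absolute value. Select this submatrix for each Δ. Keep either those with positive sum or those with negative sum, whichever have the larger absolute total.

Let U_b consist of the rows and columns of the submatrices kept for b. The sums Σc_{g,b} for z and z′ then differ by at least h/(1536√d). Since h/√d ≥ 10⁴, inequality (2) gives a gap of at least θ²h/(2000√d) = μ/(2000√d). ∎

**Theorem 1.** *Let ε₀ = 1/13000 and k^{-1/2} ≤ ε ≤ ε₀. Some network with k terminals needs Ω(k⁴/(ε² log k)) uncertain arcs in every (ε, 5)-backbone. If arbitrary networks on the same terminals are allowed as replacements, the same worst-case bound holds for their total number of arcs.*

**Proof.** Take d = ⌊(ε₀/ε)²⌋, and let m be the largest multiple of d with 5m ≤ k. Then m ≥ k/10 ≥ 100 and R = Ω(k⁴/ε²). Apply Lemma 1, adding isolated terminals if necessary. The gap between any two networks is at least 6.5εμ.

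A replacement has additive error at most 2εμ in the environments of the lemma. If it has at most 2R arcs, round its uncertain probabilities down to multiples of εμ/(2R). This changes F by at most εμ and leaves k^{O(1)} possible values per arc. No rounded replacement can serve two of the 4^R networks.

There are at most 3^{1.1R}k^{O(N)} rounded reweightings with at most N uncertain arcs. Since 3^{1.1} < 4, some network requires N = Ω(R/log k). Similarly, up to renaming and discarding isolated hidden nodes, there are k^{O(A)} rounded networks with at most A ≤ R arcs. This gives the second claim. ∎

## 5. ALGORITHMS

### 5.1 Scoring the arcs

An environment can make a cascade enter and leave G many times, and these passages depend on the same random arcs. It is nevertheless enough to measure the importance of an arc in a single passage.

For distinct terminals a, b and 1 ≤ j ≤ T, let E_{abj} be the event that there is an open internal path from a to b with at most j arcs. The *score* of e is

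$$\kappa_e=\sum_{a,b,j}\rho_e(E_{abj}).$$

By (1), Σ_e κ_e ≤ k²T² for every probability vector.

Call an environment *deterministic* if all arcs of X are certain. It then defines an increasing event on the arcs of G. By conditioning on the arcs of X, every F(G, 𝒳) is an average of probabilities of such events, with coefficients that do not depend on G.

**Lemma 2.** *Let A be the event of a deterministic environment with deadline τ ≤ T. For every probability vector and every arc e of G, we have ρ_e(A) ≤ κ_e.*

**Proof.** Let dist denote distance along open paths of G ∪ X that avoid Z. Define the increasing event

$$U_{abj}=\{\operatorname{dist}(S,a)+\operatorname{dist}(b,B)\le\tau-j\}.$$

Hidden nodes are never blocked, so U_{abj} ∩ E_{abj} ⊆ A. Harris's inequality gives

$$P(A)\ge P(U_{abj})\,P(E_{abj}).\tag{3}$$

Let Q_{abj} be the event that e is open and pivotal for E_{abj}.

Suppose that e is open and pivotal for A. Take a simple open path witnessing A. It contains e, in an internal segment between two terminals a and b. Let j be the length of that segment. Then Q_{abj} holds, because another open internal path of length at most j that avoids e could replace the segment.

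The event Q_{abj} is forced by the open arcs of the segment together with all the closed arcs of G. The event U_{abj} is forced by the open arcs of G on the rest of the path. These two sets of arcs are disjoint. Reimer's inequality therefore gives

$$P(e\text{ is open and pivotal for }A)\le\sum_{a,b,j}P(U_{abj})\,P(Q_{abj}).$$

Now P(Q_{abj}) = P(E_{abj})ρ_e(E_{abj}). By (3), the sum is at most P(A)κ_e. ∎

The same proof works for τ = ∞. There is then one event E_{ab} per pair, with no bound on length, and U_{ab} says that both distances are finite.

### 5.2 A rounding algorithm

The algorithm repeatedly makes a fair bet on an arc of low score. At least one outcome of each bet makes the arc certain or deletes it.

**Algorithm 1** (input: probabilities p and a budget N₀)

1. Set q := p.
2. While the number N of uncertain arcs exceeds N₀:
   - Compute the scores at q.
   - Choose e uniformly among the ⌈N/2⌉ uncertain arcs of lowest score.
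   - Add ± min(q_e, 1 − q_e) to q_e, with a uniform sign.
3. Return q.

The expected number of steps at each value of N is at most 2. For every fixed function f, the sequence E_q f is a martingale.

**Lemma 3.** *Let 𝓕 be a family of M nonnegative functions, with ρ_e(f) ≤ κ_e for all f ∈ 𝓕, all e and all q. Fix Γ, w ≥ 1. Call q regular if Σ_e κ_e ≤ Γ and Σ_e ρ_e(f) ≤ w for all f ∈ 𝓕. Run Algorithm 1 with*

$$N_0=\lceil 30000\,\Gamma w\ln(40M)/\varepsilon^2\rceil.$$

*With probability at least 9/10, we have E_q f ≈_ε E_p f for all f ∈ 𝓕 and all vectors q visited, up to and including the first irregular one if there is one.*

**Proof.** Stop the process at the first irregular vector. If E_p f = 0, the nonnegative martingale E_q f stays at 0. So fix f with E_p f > 0.

Let step i start with N_i uncertain arcs. Its candidates have score at most 2Γ/N_i. We use only the weaker bound 4Γ/N_i, to allow estimated scores later. The step multiplies E_q f by 1 + ξ_i, where |ξ_i| ≤ ρ_e(f). Conditionally on the past,

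$$\mathbb E\,\xi_i=0,\qquad|\xi_i|\le\frac{4\Gamma}{N_i},\qquad\mathbb E\,\xi_i^2\le\frac2{N_i}\cdot\frac{4\Gamma}{N_i}\sum_e\rho_e(f)\le\frac{8\Gamma w}{N_i^2}.$$

Let γ = ±2 ln(40M)/ε. Then |γ| ≥ 1 and |γξ_i| ≤ 1/2, so Taylor's theorem gives

$$(1+\xi_i)^\gamma\le1+\gamma\xi_i+21\gamma^2\xi_i^2.$$

Write r_i for the ratio E_q f / E_p f after step i. It follows that

$$r_i^{\gamma}\exp\Big(-168\,\gamma^2\Gamma w\sum_{j\le i}N_j^{-2}\Big)$$

is a nonnegative supermartingale started at 1. By Ville's inequality and a union bound, with probability at least 19/20 it never exceeds 40M, for any f and either sign of γ.

The expectation of Σ_i N_i⁻² is at most 2Σ_{N>N₀} N⁻² ≤ 2/N₀. So this sum is at most 40/N₀ with probability at least 19/20. When both events hold, for all i and f,

$$|\ln r_i|\le\frac{\ln(40M)}{|\gamma|}+\frac{6720\,|\gamma|\,\Gamma w}{N_0}\le\varepsilon.\qquad∎$$

### 5.3 The backbone

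**Theorem 2.** *For all T ≥ 1, every network with k terminals has an (ε, T)-backbone with at most*

$$N=O\big(k^4T^3\log(T+1)/\varepsilon^2\big)$$

*uncertain arcs, and at most N + T(k + 2N)² arcs in all.*

**Proof.** It suffices to treat deterministic environments. The event of such an environment is determined by τ and by the distances in X − Z from S to each terminal, between terminals, from each terminal to B, and from S to B. Distances above T need not be distinguished. A blocked terminal is recorded by giving it infinite distance to itself. Thus there are at most

$$M=(T+2)^{(k+1)^2+1}$$

different events.

Apply Lemma 3 to these events, with Γ = k²T² and w = T. Its hypothesis holds by Lemma 2, and every vector is regular by (1). We obtain a backbone with at most N uncertain arcs.

It remains to prune the certain arcs. Let Y consist of the terminals and the endpoints of uncertain arcs, so that |Y| ≤ k + 2N. For each ordered pair in Y, keep one shortest internal path of certain arcs, if there is one of length at most T. Delete all other certain arcs.

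Consider a path witnessing the event of an environment. Split it at the terminals and at the ends of uncertain arcs. Each piece made of certain arcs of G is an internal path between nodes of Y. It can be replaced by a retained path that is no longer and visits no new terminal. Pruning therefore changes no value of F. ∎

Theorems 1 and 2 determine the worst-case number of uncertain arcs up to a factor O(log k), for fixed T ≥ 5 and k^{-1/2} ≤ ε ≤ ε₀.

If X is required to have no arcs, there are only O(8^k T) events. The same proof then gives O(k²T³(k + log T)/ε²) uncertain arcs.

**A note on running time.** Scores need only be estimated within Γ/N at a step with N uncertain arcs. The lower half by estimated score then has true scores at most 4Γ/N, as the proof requires. For an increasing event E of positive probability,

$$\rho_e(E)=1-P(E\text{ with }e\text{ deleted})/P(E),$$

so relative approximations of probabilities suffice. Each E_{abj} is a union of |D|^{O(T)} path events, and the estimator of Karp, Luby and Madras [10] applies. The construction thus runs in randomized polynomial time for fixed T.

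### 5.4 Removing the deadline

Without a deadline, the total score can be large near a sharp threshold. A slight damping avoids this. Write λG for G with all probabilities multiplied by λ.

**Theorem 3.** *Let 0 < δ, β < 1. For every network G with k terminals, there are λ ∈ [1−δ, 1] and a reweighting H with N = O(k⁶ log²(k/β)/(δε)²) uncertain arcs such that*

$$e^{-\varepsilon}F(\lambda G,\mathcal X)-\beta\le F(H,\mathcal X)\le e^{\varepsilon}F(\lambda G,\mathcal X)+\beta$$

*for every environment with τ = ∞. The values F(H, 𝒳) are also realized by a network on at most k + 2N nodes.*

**Proof.** Add an auxiliary arc of probability β₀ = β/(3k²) for every ordered pair of distinct terminals. These arcs are neither damped nor rounded. We average over their states, so that events become nonnegative functions of the arcs in D. Let κ_e = Σ_{a≠b} ρ_e(E_{ab}) in the enlarged network.

The function g(λ) = Σ_{a≠b} ln P_{λp}(E_{ab}) takes values in [−k² ln(1/β₀), 0], and λg′(λ) = Σ_{e∈D} κ_e. By the mean value theorem, some λ ∈ [1−δ, 1] has total score at most

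$$\Gamma_0=k^2\ln(1/\beta_0)/\delta.$$

Start Algorithm 1 at λp, and apply Lemma 3 with Γ = w = 30Γ₀. There are 2^{O(k²)} events of deterministic environments. They include each E_{ab}, obtained by blocking all other terminals. By Lemma 2, a vector is regular whenever its total score is at most Γ.

To show that regularity persists, consider

$$W(q)=\sum_{a\ne b}\frac{\mathbb E_q[\text{number of arcs of }D\text{ open and pivotal for }E_{ab}]}{P_{\lambda p}(E_{ab})}.$$

This is a nonnegative martingale that starts at most at Γ₀. With probability at least 4/5, it stays at most 10Γ₀ and the conclusion of Lemma 3 holds as well. On this event, a first irregular vector would have total score at most e^ε W(q) ≤ 30Γ₀, a contradiction. Hence the final vector preserves all the events within e^{±ε}.

Removing the auxiliary arcs lowers any value of F by at most β/3, which gives the stated inequalities. Finally, prune as in Theorem 2 with no length bound, and replace each retained path by a single certain arc. ∎

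## 6. LIKELIHOOD OF A LOG

We return to the objective of [16], now allowing unobserved nodes. A *trace* α specifies a seed set, a set of observed nodes, and an end time, which may be infinite. For each observed node it records either the activation time or that the node was not activated by the end time. Let A_α be the event that the cascade agrees with this record. The likelihood of a finite log is L(G) = Π_α P(A_α).

Let ℓ ≥ 1 be the sum of all recorded activation times, and let t* be the largest of them.

**Theorem 4.** *Suppose L(G) > 0. For every integer N ≥ 2ℓ there is a reweighting H with at most N uncertain arcs, and at most N + t\*(N + ℓ)² arcs in all, such that*

$$\ln L(H)\ge\ln L(G)-2\ell^2/N.$$

**Proof.** Let L_j be the maximum likelihood over reweightings with at most j uncertain arcs. It is attained by compactness, and L_j ≥ L(G) for j ≥ |D|. We show that, if j > N and L_j > 0, then

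$$\ln L_{j-1}\ge\ln L_j-2\ell^2/j^2.\tag{4}$$

Summing (4) over j > N gives the likelihood bound.

Let q attain L_j. We may assume that it has exactly j uncertain arcs. For each such arc, put

$$y_{\alpha e}=q_e\,\frac{\partial\ln P_q(A_\alpha)}{\partial q_e}.$$

Optimality in the coordinate q_e gives Σ_α y_{αe} = 0. Deleting e multiplies P(A_α) by 1 − y_{αe}.

The positive part y⁺_{αe} is at most the conditional probability, given A_α, that e is open and pivotal for A_α. Closing an arc can only delay activations. A pivotal arc must therefore lie on every shortest open path to some node recorded as active. Hence Σ_α Σ_e y⁺_{αe} ≤ ℓ.

Choose an uncertain arc e with Σ_α y⁺_{αe} ≤ ℓ/j ≤ 1/2. Its negative parts have the same sum, so Σ_α y²_{αe} ≤ 2ℓ²/j². Since ln(1−y) ≥ −y − y² for y ≤ 1/2, deleting e proves (4).

We now prune the certain arcs. As starting points take the heads of uncertain arcs and the seed sets of traces with a positive recorded time. As end points take the tails of uncertain arcs and the nodes with a positive recorded time. There are at most N + ℓ of each. For every pair, keep one shortest certain path, if it has length at most t*.

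In any configuration satisfying A_α, the recorded activation times are still attained after pruning, and no node is activated earlier. So the likelihood does not decrease. ∎

Theorem 4 is an existence statement. Its proof uses exact likelihood maximization and does not give an efficient algorithm.

## 7. APPLICATION: INFLUENCE MAXIMIZATION

Give the nodes nonnegative weights c_v. The *spread* of a seed set is the expected total weight of the nodes of G ∪ X that are active by the deadline, hidden nodes included.

**Theorem 5.** *Every network has an (ε, T)-backbone, within the asymptotic size bounds of Theorem 2, together with new weights on its hidden nodes, that preserves the spread within e^{±ε} in every environment with deadline at most T.*

**Proof.** Add a terminal ζ, and an arc (v, ζ) of probability ηc_v from every hidden node v. Choose η > 0 so that these probabilities sum to at most ε/40. Apply the construction of Theorem 2 with accuracy ε/2 and deadline T + 1.

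Each probability evolves as a martingale. By Markov's inequality, with probability at least 4/5 the construction succeeds and the final probabilities into ζ sum to at most ε/4. Write these probabilities as ηc′_v. This defines the new weights.

For nonnegative numbers x_v with sum x ≤ ε/4, we have

$$e^{-\varepsilon/2}x\le1-\prod_v(1-x_v)\le x.$$

In either network, let σ be the expected weight of the hidden nodes active by time τ. The probability that ζ is active by time τ + 1 then lies between e^{−ε/2}ησ and ησ. So σ is preserved within e^{±ε}.

For each node v of X, use the target set {v}. The node ζ has no outgoing arcs and can now be removed. ∎

In particular, consider any family of permitted seed sets in V(X). An r-approximate maximizer of spread on the backbone is an re^{−2ε}-approximate maximizer on the original network.

A large network may consist of many communities. They can be sparsified separately, and the error does not grow with their number.

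**Theorem 6.** *Let G be the union of arc-disjoint networks G_i with terminal sets K_i, such that no hidden node of one belongs to another. If each H_i is an (ε, T)-backbone of G_i, then their union is a (2εT, T)-backbone of G for the terminals ⋃K_i.*

**Proof.** Fix an environment. Independently for each i, use H_i with probability y and G_i otherwise. Let f(y) be the resulting probability of reaching the targets by the deadline.

Condition on the states of all arcs outside module i. They form a deterministic environment for that module. If the targets are reached without the module, switching its version has no effect. Otherwise, let g and h be the conditional probabilities under G_i and H_i. Then

$$|h-g|\le(e^\varepsilon-1)\min(g,h)\le2\varepsilon\big((1-y)g+yh\big).$$

Call a module *indispensable* if the event holds but fails when all of the module's arcs are closed. Summing over i shows that |f′(y)| is at most 2ε times the expected number of indispensable modules.

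Each indispensable module has an arc on every witnessing path, so there are at most T of them when the event holds. Thus |f′(y)| ≤ 2εT f(y). Integrating over [0, 1] gives f(1) ≈_{2εT} f(0). ∎

## 8. CONCLUSIONS AND FUTURE WORK

Under a deadline, the size of an influence backbone is governed by the number of terminals. For fixed T ≥ 5 and the range of ε in Theorem 1, about k⁴/ε² uncertain arcs are necessary and sufficient, up to a logarithmic factor, however many hidden nodes the network has.

Three questions remain. We do not know whether the damping in Theorem 3 can be removed for directed networks. Our bound on the total number of arcs is quadratic in the number of uncertain arcs, and neither it nor the dependence on T is shown to be tight. Finally, we have shown the construction of Theorem 2 to run in polynomial time only for fixed T.
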